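\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\one}{\boldsymbol{1}}

\title{An elementary proof of ergodicity for the Gaussian and Student's \textit{t} mixture vector autoregressive model with application to maximum likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A short proof is given of Virolainen's theorem on the Gaussian and Student's $t$ mixture vector autoregression. The assumptions are the original ones: stable regimes, positive definite error covariance matrices, and degrees of freedom above two. The theorem gives the stationary distribution and states that the process is ergodic. We obtain convergence in total variation from every initial value by summing one identity for conditional expectations. No recurrence theory, coupling, minorization, or ergodic theorem is needed for this. Uniqueness of the stationary distribution then shortens the proof that the maximum likelihood estimator is strongly consistent on a compact parameter space with distinct, ordered regimes. Asymptotic normality follows under the original high-level conditions.
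\end{abstract}

\section{Introduction}

The stationary distribution of a nonlinear autoregression is seldom known in closed form. An exception is the family of mixture models in which each regime is weighted by its own stationary density at the recent observations. The family goes back to Glasbey (2001). It was developed for Gaussian regimes by Kalliovirta, Meitz, and Saikkonen (2015, 2016), and for univariate Student's $t$ regimes by Meitz, Preve, and Saikkonen (2023) and Virolainen (2022). The Gaussian and Student's $t$ mixture vector autoregressive (G-StMVAR) model of Virolainen (2021) allows both types of regimes in any dimension. The main theorem of that paper gives the stationary distribution and asserts ergodicity. A second theorem gives the asymptotic properties of the maximum likelihood (ML) estimator.

The original proof of the main theorem constructs a stationary linear Student's $t$ autoregression, verifies that the mixture density is invariant, and notes that the $p$-step transition density is positive. For the passage from positivity to ergodicity, it refers to Kalliovirta et al.\ (2015), and thereby to the theory of irreducible, aperiodic Harris chains (Tierney, 1994; Meyn and Tweedie, 2009). That passage is the only deep step. It is a case of a classical theorem of Doob (1948), to which several more direct approaches are known. Asmussen and Glynn (2011) derive Harris recurrence from the ergodic theorem. Kulik and Scheutzow (2015) combine a measurable maximal coupling with a recurrence lemma. The most elementary treatment known to us is that of Forr\'e (2026). He proves a uniform overlap bound for laws dominated by a multiple of the stationary law, turns it into a contraction by renormalizing the positive and negative parts of their difference, and removes the domination by truncation. All three papers cover more general chains than are needed here.

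This paper proves the main theorem in full by a shorter argument. We keep the truncation, but replace the overlap bound, the renormalization, and the contraction with the single identity~(\ref{eq:pyth}). The identity telescopes, and bounded convergence finishes the proof. Positivity of the transition density is used only to identify null sets, so no lower bound for it has to be found. Tracking a monotone divergence from equilibrium is an old idea (R\'enyi, 1961), as are $L^2$ methods for Markov operators (Foguel, 1969). Yu (2008) gives a related argument, based on relative entropy, for the data augmentation algorithm. Our verification of invariance is the one of Kalliovirta et al.\ (2015) and Virolainen (2021), except that no Student's $t$ process has to be constructed first.

We also shorten the proof of the theorem on the ML estimator. The original identifies the conditional mixture separately at each history. This produces relabellings of the regimes that may depend on the history, and further arguments are needed to recover the parameters from them. We observe instead that two parameter values with the same conditional distribution have the same stationary distribution. Hence only one mixture, with constant weights, has to be identified.

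Section~\ref{sec:lin} describes the regimes, Section~\ref{sec:model} states the main theorem, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} concludes. Appendix~\ref{ap:dens} records the facts we use about the two families of densities, and Appendix~\ref{ap:proofs} contains the proofs. The whole proof of the main theorem is in Appendices~\ref{ap:ratio} and~\ref{ap:main}.

Our notation is close to that of Virolainen (2021). Vectors are columns, $(a,b)$ is $a$ stacked on $b$, and $\one_k\otimes\mu$ consists of $k$ copies of $\mu$. The symbols $n_d(\cdot\,;\mu,\Sigma)$ and $t_d(\cdot\,;\mu,\Sigma,\nu)$ stand for the Gaussian and Student's $t$ densities on $\mathbb{R}^d$. In both, $\mu$ is the mean and $\Sigma$ is the positive definite covariance matrix, and in the latter $\nu>2$ is the number of degrees of freedom. Integrals and the abbreviation a.e.\ refer to Lebesgue measure.

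\section{Linear Gaussian and Student's \textit{t} Regimes}\label{sec:lin}

A regime has an intercept $\phi_0\in\mathbb{R}^d$, a positive definite $(d\times d)$ matrix $\Omega$, and autoregressive coefficients $\bA=[A_1:\dots:A_p]$. The coefficients are assumed \emph{stable}: $\det(I_d-\sum_{i=1}^pA_iz^i)\neq0$ for all complex $z$ with $|z|\le1$. A Student's $t$ regime has the additional parameter $\nu>2$.

For either type, let $z_t$ be the stationary solution of the Gaussian autoregression
\begin{equation}\label{eq:var}
z_t=\phi_0+\sum_{i=1}^pA_iz_{t-i}+\Omega^{1/2}\varepsilon_t,\qquad \varepsilon_t\ \text{independent standard normal}.
\end{equation}
Denote its mean by $\mu$ and the covariance matrix of $(z_t,\dots,z_{t-k+1})$ by $\Sigma_k$. By standard facts on stable autoregressions (L\"utkepohl, 2005, Section~2.1), $z_t$ is a function of current and past errors, and $\mu$ and $\Sigma_k$ are smooth functions of the parameters. Each $\Sigma_k$ is positive definite, because the latest observation in a nonzero linear combination contributes an error that is independent of the rest. For $x\in\mathbb{R}^{dk}$, put
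\[
q_k(x)=(x-\one_k\otimes\mu)'\Sigma_k^{-1}(x-\one_k\otimes\mu).
\]

We attach to the regime densities $g_k$ on $\mathbb{R}^{dk}$, and a conditional density $g(y\mid x)$ of $y\in\mathbb{R}^d$ given $x\in\mathbb{R}^{dp}$. For a Gaussian regime, they are
\[
g_k=n_{dk}(\cdot\,;\one_k\otimes\mu,\Sigma_k),\qquad g(y\mid x)=n_d(y;\phi_0+\bA x,\Omega(x)),\qquad \Omega(x)=\Omega.
\]
For a Student's $t$ regime, they are
\begin{gather*}
g_k=t_{dk}(\cdot\,;\one_k\otimes\mu,\Sigma_k,\nu),\qquad g(y\mid x)=t_d(y;\phi_0+\bA x,\Omega(x),\nu+dp),\\
\Omega(x)=\frac{\nu-2+q_p(x)}{\nu-2+dp}\,\Omega.
\end{gather*}
The following lemma is the familiar rule for conditioning in these families. It is verified in Appendix~\ref{ap:ratio}.

\begin{lemma}\label{lem:ratio}
For a regime of either type, $g(y\mid x)=g_{p+1}(y,x)/g_p(x)$. Under $g_{p+1}$, any $k$ consecutive $d$-dimensional blocks have the density $g_k$.
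\end{lemma}

\section{The G-StMVAR Model}\label{sec:model}

Take $M$ regimes, of which the first $M_1$ are Gaussian and the others are Student's $t$, with $0\le M_1\le M$. A subscript $m$ marks the quantities of regime $m$. Write $\by_t=(y_t,\dots,y_{t-p+1})$ and $\mathcal{F}_{t-1}=\sigma(y_s,\,s<t)$. The model is
\begin{equation}\label{eq:model}
y_t=\sum_{m=1}^Ms_{m,t}\bigl(\phi_{m,0}+\bA_m\by_{t-1}+\Omega_m(\by_{t-1})^{1/2}\varepsilon_{m,t}\bigr),\qquad t=1,2,\dots,
\end{equation}
subject to the following requirements, which are those of Virolainen (2021).

\begin{condition}\label{cond}\leavevmode
\begin{enumerate}
\item[(a)] Each $\bA_m$ is stable, each $\Omega_m$ is positive definite, and $\nu_m>2$ for $m>M_1$.
\item[(b)] For each $m$, the errors $\varepsilon_{m,t}$ are independent over time, and $\varepsilon_{m,t}$ is independent of $\mathcal{F}_{t-1}$. Their density is $n_d(\cdot\,;0,I_d)$ if $m\le M_1$ and $t_d(\cdot\,;0,I_d,\nu_m+dp)$ otherwise.
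\item[(c)] The indicators $s_{1,t},\dots,s_{M,t}\in\{0,1\}$ sum to one. Given $\mathcal{F}_{t-1}$, they are independent of each $\varepsilon_{m,t}$, and
\[
\mathrm{P}(s_{m,t}=1\mid\mathcal{F}_{t-1})=\frac{\alpha_mg_{m,p}(\by_{t-1})}{\sum_{n=1}^M\alpha_ng_{n,p}(\by_{t-1})},
\]
where the constants $\alpha_1,\dots,\alpha_M$ are positive and sum to one.
\end{enumerate}
\end{condition}

Put $f_k=\sum_{m=1}^M\alpha_mg_{m,k}$. By Condition~\ref{cond} and Lemma~\ref{lem:ratio}, the density of $y_t$ given $\mathcal{F}_{t-1}$ is $f(\cdot\mid\by_{t-1})$, where
\begin{equation}\label{eq:ratio}
f(y\mid x)=\sum_{m=1}^M\frac{\alpha_mg_{m,p}(x)}{f_p(x)}\,g_m(y\mid x)=\frac{f_{p+1}(y,x)}{f_p(x)}>0.
\end{equation}

\begin{theorem}[Virolainen, 2021]\label{thm:main}
Let $y_t$ follow (\ref{eq:model}) under Condition~\ref{cond}. Then $\by_t$ is a Markov chain on $\mathbb{R}^{dp}$, and its unique stationary distribution has the density
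\[
f_p(x)=\sum_{m=1}^{M_1}\alpha_mn_{dp}(x;\one_p\otimes\mu_m,\Sigma_{m,p})+\sum_{m=M_1+1}^M\alpha_mt_{dp}(x;\one_p\otimes\mu_m,\Sigma_{m,p},\nu_m).
\]
In the stationary process, $k\le p+1$ consecutive observations have the density $f_k$. The chain is ergodic: for every distribution of $\by_0$, and in particular for every fixed initial value,
\begin{equation}\label{eq:tv}
\sup_{D\ \mathrm{Borel}}\Bigl|\mathrm{P}(\by_t\in D)-\int_Df_p\Bigr|\longrightarrow0\quad\text{as }t\to\infty.
\end{equation}
Moreover, every shift-invariant event has probability zero or one.
\end{theorem}

The proof is in Appendix~\ref{ap:main}. Its idea is to divide the density of $\by_t$ by $f_p$. Advancing time by $p$ steps acts on this ratio as a conditional expectation, that is, as an orthogonal projection. For a bounded ratio, the squared errors of the successive projections have a finite sum. Since the chain can move between any two points in $p$ steps, this forces the ratio to become constant.

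\section{Estimation}\label{sec:est}

Let $\bvt_m=(\phi_{m,0},\operatorname{vec}\bA_m,\operatorname{vech}\Omega_m)$, and let $\bth$ collect $\bvt_1,\dots,\bvt_M$, $\alpha_1,\dots,\alpha_{M-1}$, and $\nu_{M_1+1},\dots,\nu_M$. By (\ref{eq:ratio}), the scaled conditional log-likelihood is $L_T(\bth)=T^{-1}\sum_{t=1}^Tl_t(\bth)$, with
\begin{equation}\label{eq:lt}
l_t(\bth)=\log f_{p+1}(y_t,\by_{t-1};\bth)-\log f_p(\by_{t-1};\bth).
\end{equation}
The ML estimator $\hat\bth_T$ is a measurable maximizer of $L_T$ over a set $\Theta$, which is restricted as in Virolainen (2021).

\begin{assumption}\label{as}
The set $\Theta$ is compact and has the true value $\bth_0$ in its interior. At every point of $\Theta$, Condition~\ref{cond}(a) holds and
\begin{equation}\label{eq:order}
\alpha_1>\dots>\alpha_{M_1}>0,\qquad\alpha_{M_1+1}>\dots>\alpha_M>0.
\end{equation}
Furthermore, no two Gaussian regimes share the same $\bvt_m$, and no two Student's $t$ regimes share the same $(\bvt_m,\nu_m)$.
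\end{assumption}

With $\nabla$ denoting differentiation in $\bth$, put $\mathcal{I}(\bth)=\mathrm{E}[\nabla l_t(\bth)\nabla l_t(\bth)']$ and $\mathcal{J}(\bth)=\mathrm{E}[\nabla^2l_t(\bth)]$.

\begin{theorem}[Virolainen, 2021]\label{thm:mle}
Let the data come from the stationary process of Theorem~\ref{thm:main} with parameter $\bth_0$, and let Assumption~\ref{as} hold. Then $\hat\bth_T\to\bth_0$ almost surely. Assume in addition that
\begin{enumerate}
\item[(i)] $T^{1/2}\nabla L_T(\bth_0)\overset{d}{\to}N(0,\mathcal{I}(\bth_0))$, where $\mathcal{I}(\bth_0)$ is finite and positive definite;
\item[(ii)] $\mathcal{J}(\bth_0)=-\mathcal{I}(\bth_0)$;
\item[(iii)] $\mathrm{E}\sup_{\bth\in\Theta_0}|\nabla^2l_t(\bth)|<\infty$ for a compact convex neighbourhood $\Theta_0$ of $\bth_0$ in the interior of $\Theta$.
\end{enumerate}
Then $T^{1/2}(\hat\bth_T-\bth_0)\overset{d}{\to}N(0,-\mathcal{J}(\bth_0)^{-1})$.
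\end{theorem}

The proof is in Appendix~\ref{ap:mle}. It works with (\ref{eq:lt}), in which neither the time-varying weights nor the time-varying covariance matrices appear.

\section{Conclusion}\label{sec:concl}

The conditional density of the G-StMVAR model is the ratio of two mixtures with constant weights. This gives the stationary distribution, and a telescoping sum of squares gives convergence to it. The resulting uniqueness reduces the identification of the model to that of one ordinary mixture. Both theorems of Virolainen (2021) stated above are thus recovered under their original assumptions. Like the original proof, ours gives no rate in (\ref{eq:tv}).

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Asmussen, S. and Glynn, P. W. (2011). A new proof of convergence of MCMC via the ergodic theorem. \emph{Statistics and Probability Letters}, 81, 1482--1485.
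\item Doob, J. L. (1948). Asymptotic properties of Markoff transition probabilities. \emph{Transactions of the American Mathematical Society}, 63, 393--421.
\item Foguel, S. R. (1969). \emph{The Ergodic Theory of Markov Processes}. Van Nostrand Reinhold.
\item Forr\'e, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.
\item Glasbey, C. A. (2001). Non-linear autoregressive time series with multivariate Gaussian mixtures as marginal distributions. \emph{Journal of the Royal Statistical Society, Series C}, 50, 143--154.
\item Holzmann, H., Munk, A., and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. \emph{Scandinavian Journal of Statistics}, 33, 753--763.
\item Kalliovirta, L., Meitz, M., and Saikkonen, P. (2015). A Gaussian mixture autoregressive model for univariate time series. \emph{Journal of Time Series Analysis}, 36, 247--266.
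\item Kalliovirta, L., Meitz, M., and Saikkonen, P. (2016). Gaussian mixture vector autoregression. \emph{Journal of Econometrics}, 192, 485--498.
\item Kulik, A. and Scheutzow, M. (2015). A coupling approach to Doob's theorem. \emph{Rendiconti Lincei, Matematica e Applicazioni}, 26, 83--92.
\item L\"utkepohl, H. (2005). \emph{New Introduction to Multiple Time Series Analysis}. Springer.
\item Meitz, M., Preve, D., and Saikkonen, P. (2023). A mixture autoregressive model based on Student's $t$-distribution. \emph{Communications in Statistics -- Theory and Methods}, 52, 499--515.
\item Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics}, 33, 659--680.
\item R\'enyi, A. (1961). On measures of entropy and information. \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 547--561.
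\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.
\item Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Annals of Statistics}, 22, 1701--1728.
\item Virolainen, S. (2021). Gaussian and Student's $t$ mixture vector autoregressive model with application to the effects of the Euro area monetary policy shock. arXiv:2109.13648.
\item Virolainen, S. (2022). A mixture autoregressive model based on Gaussian and Student's $t$-distributions. \emph{Studies in Nonlinear Dynamics \& Econometrics}, 26, 559--580.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39, 209--214.
\item Yu, Y. (2008). A bit of information theory, and the data augmentation algorithm converges. arXiv:0811.0174.
\end{list}

\appendix

\section{Properties of the Gaussian and Student's \textit{t} Densities}\label{ap:dens}

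For $x\in\mathbb{R}^\ell$ and $q=(x-\mu)'\Sigma^{-1}(x-\mu)$, the densities are
\begin{align}
n_\ell(x;\mu,\Sigma)&=\det(2\pi\Sigma)^{-1/2}e^{-q/2},\label{eq:n}\\
t_\ell(x;\mu,\Sigma,\nu)&=\frac{\Gamma((\nu+\ell)/2)}{\Gamma(\nu/2)}\det\bigl(\pi(\nu-2)\Sigma\bigr)^{-1/2}\Bigl(1+\frac{q}{\nu-2}\Bigr)^{-(\nu+\ell)/2}.\label{eq:t}
\end{align}
The second is the density of $\mu+\sqrt{(\nu-2)/S}\,Z$, where $Z\sim N(0,\Sigma)$ and $S\sim\chi^2_\nu$ are independent. In both families, therefore, the density of a subvector is obtained by taking the corresponding parts of $\mu$ and $\Sigma$. A density of either kind determines $\mu$ and $\Sigma$ through its moments, and it determines its type and $\nu$ through its rate of decay at infinity.

The next lemma is used only for Theorem~\ref{thm:mle}. For results of this kind, see Holzmann, Munk, and Gneiting (2006). The proof in Appendix~\ref{ap:indep} uses the usual devices of reducing to one dimension and isolating a dominant term (Teicher, 1963; Yakowitz and Spragins, 1968).

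\begin{lemma}\label{lem:indep}
Any finitely many distinct densities on $\mathbb{R}^\ell$, each of the form (\ref{eq:n}) or (\ref{eq:t}), are linearly independent.
\end{lemma}

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{ap:ratio}

The claim about blocks follows from the stationarity of $z_t$ and the rule for subvectors in Appendix~\ref{ap:dens}. The map $(y,x)\mapsto(y-\phi_0-\bA x,\,x)$ has unit Jacobian. By (\ref{eq:var}), it takes $(z_t,\dots,z_{t-p})$ to a vector with mean $(0,\one_p\otimes\mu)$ and covariance matrix $\operatorname{diag}(\Omega,\Sigma_p)$. With $r=(y-\phi_0-\bA x)'\Omega^{-1}(y-\phi_0-\bA x)$, this gives
\[
\det\Sigma_{p+1}=\det\Omega\,\det\Sigma_p,\qquad q_{p+1}(y,x)=q_p(x)+r.
\]
The Gaussian case is now immediate from (\ref{eq:n}). In the Student's $t$ case, put $\kappa=\nu+dp$ and $w=\nu-2+q_p(x)$. Then (\ref{eq:t}) gives
\[
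\frac{g_{p+1}(y,x)}{g_p(x)}=\frac{\Gamma((\kappa+d)/2)}{\Gamma(\kappa/2)}\det(\pi w\Omega)^{-1/2}\Bigl(1+\frac rw\Bigr)^{-(\kappa+d)/2},
\]
which is $g(y\mid x)$ because $w\Omega=(\kappa-2)\Omega(x)$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\textbf{Stationarity.} By (\ref{eq:ratio}), $\by_t$ is a time-homogeneous Markov chain. If $\by_0$ has the density $f_p$, then $(y_1,\by_0)$ has the density $f_{p+1}$. By Lemma~\ref{lem:ratio}, any $k$ consecutive blocks of this vector have the density $f_k$. In particular, $\by_1$ has the density $f_p$.

\medskip\noindent\textbf{Convergence.} Given $\by_t=x$, the vector $\by_{t+p}$ has a density $K(x,\cdot)$. It is everywhere positive, being a product of $p$ factors of the form (\ref{eq:ratio}). Let $(X,\tilde X)$ have the positive density $f_p(x)K(x,\tilde x)$. By stationarity, $X$ and $\tilde X$ both have the density $f_p$. For measurable $h\ge0$, define
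\[
(Rh)(\tilde x)=\frac1{f_p(\tilde x)}\int h(x)f_p(x)K(x,\tilde x)\,dx,\qquad\text{so that}\quad(Rh)(\tilde X)=\mathrm{E}[h(X)\mid\tilde X].
\]
Whatever the distribution of $\by_0$, each $\by_s$ with $p\le s<2p$ has a density. Fix such an $s$ and write the density as $hf_p$. Then $\by_{s+np}$ has the density $(R^nh)f_p$. Thus (\ref{eq:tv}) follows once we show that $\int|R^nh-1|f_p\to0$.

Fix $N>0$, and put $h_0=\min(h,N)$, $h_n=R^nh_0$, and $c=\int h_0f_p$. Conditional expectation preserves order and means, so $0\le h_n\le\min(R^nh,N)$ a.e.\ and $\int h_nf_p=c$. It is also an orthogonal projection in $L^2$, so
\begin{equation}\label{eq:pyth}
\mathrm{E}\bigl[(h_n(X)-h_{n+1}(\tilde X))^2\bigr]=\int h_n^2f_p-\int h_{n+1}^2f_p.
\end{equation}
The right side telescopes, and its sum over $n$ is at most $N^2$. Hence $\sum_n(h_n(X)-h_{n+1}(\tilde X))^2$ is almost surely finite. As $(X,\tilde X)$ has a positive density, $h_n(x)-h_{n+1}(\tilde x)\to0$ for a.e.\ $(x,\tilde x)$. Bounded convergence now gives
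\[
\int|h_n-c|f_p\le\iint|h_n(x)-h_{n+1}(\tilde x)|\,f_p(x)f_p(\tilde x)\,dx\,d\tilde x\longrightarrow0.
\]
Since $\int|R^nh-h_n|f_p=1-c$, the triangle inequality yields
\[
\limsup_{n\to\infty}\int|R^nh-1|f_p\le2(1-c).
\]
As $N\to\infty$, we have $c\to1$, which proves (\ref{eq:tv}). Starting the chain from any stationary distribution in (\ref{eq:tv}) proves uniqueness.

\medskip\noindent\textbf{Invariant events.} Let $B$ be a shift-invariant event, and let $u(x)$ be its probability when $\by_0=x$. The Markov property gives $\mathrm{P}(B\mid\by_0,\dots,\by_t)=u(\by_t)$. By (\ref{eq:tv}), $u(x)=\mathrm{E}[u(\by_t)\mid\by_0=x]\to\int uf_p$, so $u$ is constant. Thus $B$ is independent of $(\by_0,\dots,\by_t)$ for every $t$. It is then independent of itself, and its probability is zero or one.\footnote{This also gives ergodicity in its formulation as aperiodic positive Harris recurrence. Irreducibility and aperiodicity are immediate from (\ref{eq:tv}). If $\int_Df_p>0$, the invariant event that $\by_t\in D$ infinitely often has probability at least $\int_Df_p$ from every initial value, and hence probability one.} $\blacksquare$

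\subsection{Proof of Lemma~\ref{lem:indep}}\label{ap:indep}

Suppose that some of the densities satisfy a linear relation in which every coefficient is nonzero. Divide each density by its value at the origin. The resulting real analytic functions are still distinct, since proportional densities are equal. Two distinct real analytic functions agree only on a null set, so their values are pairwise different at some $v\ne0$. On the line $x=sv$, $s\in\mathbb{R}$, we obtain a relation among distinct functions of the forms
\[
e^{-as^2-bs}\qquad\text{and}\qquad(1-s/\zeta)^{-\rho}(1-s/\bar\zeta)^{-\rho},\quad\rho>0,\ \operatorname{Im}\zeta>0.
\]
Here the powers are principal, and $\zeta,\bar\zeta$ are the roots of $\nu-2+q$, which is a positive quadratic in $s$.

If the second form occurs, choose a root $\zeta$ of least modulus, and then the term with the largest $\rho$ for that root. All terms are holomorphic in the disc $|s|<|\zeta|$, so the relation holds there. Put $s=\tau\zeta$, multiply by $(1-\tau)^\rho$, and let $\tau\uparrow1$. The chosen term has a nonzero limit and all the others tend to zero, a contradiction.

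If only the first form occurs, divide by the term with the lexicographically smallest $(a,b)$ and let $s\to+\infty$. This gives the same contradiction. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mle}}\label{ap:mle}

As in the original proof, we use the uniform strong law of Ranga Rao (1962). Let $\xi_t$ be stationary and ergodic, and let $a(\xi,\bth)$ be measurable in $\xi$ and continuous in $\bth$ on a compact set, with $\mathrm{E}\sup_{\bth}|a(\xi_t,\bth)|<\infty$. The law states that, almost surely, $T^{-1}\sum_{t=1}^Ta(\xi_t,\bth)$ converges uniformly to the continuous function $\mathrm{E}\,a(\xi_t,\bth)$. By Theorem~\ref{thm:main}, we may take $\xi_t=(y_t,\by_{t-1})$. This vector has the density $f_{p+1}(\cdot\,;\bth_0)$ and therefore finite second moments.

\medskip\noindent\textbf{Uniform convergence.} Let $k\in\{p,p+1\}$. The logarithm of the normalizing constant of $g_{m,k}$ is continuous, and hence bounded, on $\Theta$. So are $\mu_m$, $\Sigma_{m,k}^{-1}$, and $(\nu_m+dk)/(\nu_m-2)$. Since $0\le\log(1+u)\le u$ for $u\ge0$, formulas (\ref{eq:n}) and (\ref{eq:t}) give a constant $C$ with
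\[
|\log g_{m,k}(x;\bth)|\le C(1+|x|^2)\qquad\text{for all }m,\ x,\text{ and }\bth\in\Theta.
\]
A mixture lies between its smallest and largest component, so $\log f_k$ obeys the same bound. By (\ref{eq:lt}), $\sup_{\Theta}|l_t|\le2C(1+|\xi_t|^2)$. Thus, almost surely, $L_T$ converges uniformly on $\Theta$ to the continuous function $L(\bth)=\mathrm{E}\,l_t(\bth)$.

\medskip\noindent\textbf{Identification.} Suppose that $\bth\in\Theta$ and $L(\bth)\ge L(\bth_0)$. The difference $L(\bth_0)-L(\bth)$ is the Kullback--Leibler divergence between $f(\cdot\mid x;\bth_0)$ and $f(\cdot\mid x;\bth)$, averaged with the positive weight $f_p(x;\bth_0)$. The two conditional densities therefore agree a.e., and by continuity everywhere. So $\bth$ and $\bth_0$ define the same transition law. The uniqueness in Theorem~\ref{thm:main} gives $f_p(\cdot\,;\bth)=f_p(\cdot\,;\bth_0)$, and (\ref{eq:ratio}) then gives
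\begin{equation}\label{eq:same}
f_{p+1}(\cdot\,;\bth)=f_{p+1}(\cdot\,;\bth_0).
\end{equation}
By Appendix~\ref{ap:dens}, a component $g_{m,p+1}$ determines its type, its degrees of freedom if it has any, $\mu_m$, and $\Sigma_{m,p+1}$. It thereby determines $\bvt_m$, which consists of the intercept, slopes, and error covariance matrix of the linear regression (\ref{eq:var}). By Assumption~\ref{as}, each side of (\ref{eq:same}) thus has $M$ distinct components with positive weights. By Lemma~\ref{lem:indep}, the two sides have the same components with the same weights. The ordering (\ref{eq:order}) fixes their labels, so $\bth=\bth_0$.

\medskip\noindent\textbf{Consistency.} We have $L_T(\hat\bth_T)\ge L_T(\bth_0)$. On the event of uniform convergence, every limit point $\bth$ of $\hat\bth_T$ therefore satisfies $L(\bth)\ge L(\bth_0)$, and so equals $\bth_0$. Compactness gives $\hat\bth_T\to\bth_0$ almost surely.

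\medskip\noindent\textbf{Asymptotic normality.} This step is the standard one. The function $l_t$ is smooth in $\bth$. Almost surely, $\hat\bth_T\in\Theta_0$ for all large $T$, and then
\[
0=\nabla L_T(\hat\bth_T)=\nabla L_T(\bth_0)+H_T(\hat\bth_T-\bth_0),\qquad H_T=\int_0^1\nabla^2L_T\bigl(\bth_0+s(\hat\bth_T-\bth_0)\bigr)\,ds.
\]
By (iii), the uniform strong law applies to $\nabla^2l_t$ on $\Theta_0$. Together with consistency, it gives $H_T\to\mathcal{J}(\bth_0)$ almost surely, and this limit is nonsingular by (i) and (ii). By (i) and Slutsky's lemma, $T^{1/2}(\hat\bth_T-\bth_0)$ is asymptotically normal with mean zero and covariance matrix $\mathcal{J}(\bth_0)^{-1}\mathcal{I}(\bth_0)\mathcal{J}(\bth_0)^{-1}$. By (ii), this matrix equals $-\mathcal{J}(\bth_0)^{-1}$. $\blacksquare$

\end{document}
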